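\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\E}{\mathrm{E}}

\title{A Short Proof of Posterior Consistency for Multivariate\\
Quantile Regression with a Dependent Dirichlet Process Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the posterior consistency theorem
of Bhattacharya and Ghosal for smoothed conditional geometric quantiles under
a Dependent Dirichlet Process (DDP) mixture prior. With positive prior
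probability, the random conditional density exceeds the true one everywhere,
up to a factor close to one. This bounds the marginal likelihood from below
for every sample. By convexity, a distribution with a wrong quantile lies in
one of finitely many half-spaces, and the Cauchy--Schwarz inequality bounds
the posterior probability of each of them. The proof needs neither
Kullback--Leibler neighborhoods, Schwartz's theorem nor an argmax theorem.
It also shows that the separation hypothesis of the original theorem is
redundant, and that the convergence is uniform in the covariate.
\end{abstract}

\section{Introduction}\label{s1}

Quantile regression, which goes back to \citet{kb}, describes how a chosen
quantile of a response changes with a predictor. For a vector response, one
must first decide what a quantile is. \citet{chaudhuri} proposed the
geometric quantiles, a family that contains the spatial median, and
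\citet{chakraborty} studied them in regression. \citet{bg} gave a
non-parametric Bayesian treatment, in which the conditional distributions of
the response are normal mixtures driven by the Dependent Dirichlet Process
(DDP) of \citet{maceachern}. Their main theorem says that the posterior
distribution of a conditional geometric quantile is almost surely consistent,
when the conditional distributions are averaged over a slowly shrinking
window of covariate values.

Their proof, the only one known to us, has four lemmas. Three of them
establish weak and Kullback--Leibler support of the prior, through
equicontinuity, two uses of the Arzel\`a--Ascoli theorem and a separate tail
estimate. The theorem of \citet{schwartz} then gives weak consistency of the
joint distribution. This is turned into uniform convergence of distribution
functions at some rate, and then into convergence of the smoothed conditional
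distributions. The fourth lemma confines the quantile to a compact set, where
a uniformity result of \citet{bm} and the argmax theorem apply. Here and
below, we refer to the arXiv version of their paper.

Our approach bounds the posterior probability of a wrong quantile directly
from Bayes's formula. It consists of two elementary lemmas and one
application of the Cauchy--Schwarz inequality. Apart from basic analysis and
measure theory, the only result that we quote is that Wiener measure has full
support. It gives the full support of the base measure, which the original
proof uses as well.

We recall the definition of the quantiles. Let $\Vert\cdot\Vert$ be the
Euclidean norm on $\R^k$, $k\geq1$, let $B_2^{(k)}$ be the open unit ball,
and put $\Phi_2(u,z)=\Vert z\Vert+\langle u,z\rangle$. We write $Pg$ for
$\int g\,\mathrm{d}P$. For $u\in B_2^{(k)}$, the $u$th geometric quantile of
a distribution $P$ on $\R^k$ is
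\begin{equation}\label{quantile}
Q_P(u)=\argmin_{\theta\in\R^k}R_P(\theta),\qquad
R_P(\theta)=\int\{\Phi_2(u,y-\theta)-\Phi_2(u,y)\}\,\mathrm{d}P(y).
\end{equation}
The integrand is convex and $2$-Lipschitz in $\theta$, and it is bounded in
absolute value by $2\Vert\theta\Vert$.

Section~\ref{s2} reviews the earlier ideas on which we draw, and
Section~\ref{s3} sets out the model. In Section~\ref{s4}, we state the
theorem, the two lemmas and the uniform version. The proofs occupy
Section~\ref{s5}.

\section{Overview on Techniques for Posterior Consistency}\label{s2}

Following \citet{schwartz}, most consistency proofs treat the two parts of
Bayes's formula separately. The denominator is controlled by the prior mass
of Kullback--Leibler neighborhoods, and the numerator by tests. The prior
mass condition was verified for Dirichlet mixtures of normals by \citet{ggr},
and for covariate-dependent mixtures by \citet{bjq}, \citet{pdt} and
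\citet{isj}, among others. \citet{ggv} also used neighborhoods that involve a
uniform bound on the likelihood ratio. \citet{barron} and \citet{kleijn}
expressed the role of the prior as a comparison between the true and the
prior predictive distributions of the sample. Our Lemma~\ref{l1} is a
pointwise comparison of this kind.

The other devices that we use are also known. Bounding nearby normal
densities by a multiple of a slightly wider one is the usual way to bracket
normal mixtures; see \citet{gw}, and \citet{mlc} for covariate-dependent
means. \citet{hp} located the minimizer of a convex function from its values
on a sphere. Products of factors $1+\kappa g(Y_i)$ are the betting statistics
of \citet{wr}, and square roots serve in place of tests in \citet{walker}.
Our contribution is to observe that normal brackets can be realized as atoms
of the DDP mixture prior, and to combine this with the other devices so that
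no consistency statement for distributions is needed.

\section{Multivariate Quantile Regression with DDP}\label{s3}

The setting is that of Section~5 of \citet{bg}. The data $(Y^n,X^n)$ are the
first $n$ terms of an i.i.d.\ sequence $(Y_i,X_i)$. The covariate has a fixed
distribution $P_X$ on $\X=[0,1]$, with density $q\geq q_0>0$. Let
$\phi_\sigma$ be the density of $\mathrm{N}_k(0,\sigma^2I_k)$, and let
$\mathcal{C}(\X)$ be the space of continuous maps $\X\to\R^k$ with the
supremum norm. The conditional distribution $P_{Y|x}$ is modeled by the
density
\begin{equation}\label{model}
f(y|x)=\iint\phi_\sigma(y-\xi(x)-\eta)\,
\mathrm{d}G(\xi)\,\mathrm{d}H(\eta,\sigma),
\end{equation}
where $G$ and $H$ are probability measures on $\mathcal{C}(\X)$ and
$\R^k\times(0,\infty)$. The true density $f^\star$ has this form with
compactly supported $G^\star$ and $H^\star$. A star marks a quantity computed
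under $f^\star$, and $\E_f$ denotes expectation when each pair has density
$f(y|x)q(x)$.

Under the prior $\Pi$,
\[
G=\sum_{h=1}^\infty W_h\delta_{\xi_h},\qquad
H=\sum_{j=1}^\infty p_j\delta_{(\eta_j,\sigma_j)},
\]
where the two sequences of weights and all the atoms are independent. The
weights are $W_h=V_h\prod_{l<h}(1-V_l)$ with i.i.d.\
$V_h\sim\mathrm{Be}(1,M_1)$, and the $p_j$ are built likewise from
$\mathrm{Be}(1,M_2)$ variables. The parameters $M_1,M_2>0$ may be fixed or
have independent gamma priors. Each $(\eta_j,\sigma_j^2)$ follows the product
of a non-degenerate normal and an inverse gamma distribution. Finally,
$\xi_h=\alpha_h+\beta_h$, where $\alpha_h\sim\mathrm{N}_k(c_0,\Sigma_0)$ and
$\beta_h$ is an independent Gaussian process with mean $c_1x$ and covariance
$\gamma e^{-\lambda|x-x'|}I_k$, for $\gamma,\lambda>0$. Besides independence,
we use only two standard properties of this prior.

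\begin{itemize}
\item[(P1)] \emph{For every $N$, the vectors $(W_1,\dots,W_N)$ and
$(p_1,\dots,p_N)$ fall with positive probability in each non-empty open
subset of $\{v\in(0,1)^N:\sum_h v_h<1\}$.} Indeed, stick-breaking maps
$(0,1)^N$ continuously onto this set, and the beta variables have a positive
joint density.

\item[(P2)] \emph{The distribution of each atom has full support.} This is
clear for $(\eta_j,\sigma_j)$. For a Brownian motion $B$ and any continuous
$\psi$ on $[0,T]$ with $\psi(0)=0$, the event $\sup_{[0,T]}|B-\psi|<r$ has
positive probability for every $r>0$ \citep[Section~I.6]{bass}. The claim for
$\xi_h$ follows, because the coordinates of $\beta_h(x)-c_1x$ are independent
copies of $\sqrt\gamma\,e^{-\lambda x}B(e^{2\lambda x})$.
\end{itemize}

For $0<\delta\leq1$, the window $I=[x-\delta,x+\delta]\cap\X$ satisfies
$P_X(I)\geq q_0\delta$, also when $x$ is an endpoint. The $\delta$-smoothed
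conditional distribution is the distribution of $Y$ given $X\in I$, namely
\begin{equation}\label{smooth}
P_{\delta;Y|x}=\frac1{P_X(I)}\int_IP_{Y|s}\,q(s)\,\mathrm{d}s.
\end{equation}
We write $Q_{\delta;Y|x}(u)$ for its $u$th geometric quantile, and
$Q^\star_{Y|x}(u)$ for that of $P^\star_{Y|x}$.

All these distributions have positive densities, and for such a $P$ the
minimizer in \eqref{quantile} exists and is unique. It exists because, by the
triangle inequality and dominated convergence,
\[
\frac{R_P(\theta)}{\Vert\theta\Vert}\geq
1-\Vert u\Vert-2\int\min\Big(\frac{\Vert y\Vert}{\Vert\theta\Vert},1\Big)
\mathrm{d}P(y)\longrightarrow1-\Vert u\Vert>0
\quad\text{as }\Vert\theta\Vert\to\infty.
\]
It is unique because $R_P$ is strictly convex: if $\bar\theta$ is the
midpoint of $\theta\neq\theta'$, the inequality
$2\Vert y-\bar\theta\Vert\leq\Vert y-\theta\Vert+\Vert y-\theta'\Vert$ is
strict for all $y$ near $\bar\theta$.

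\section{Posterior Consistency}\label{s4}

The following result contains Theorem~1 of \citet{bg}.

\begin{thm}\label{t1}
There are constants $0\leq a_n=o(n)$, depending only on $\Pi$ and $f^\star$,
with the following property. If the positive numbers $\delta_n$ satisfy
\begin{equation}\label{slow}
\delta_n\to0,\qquad\frac{n\delta_n}{a_n+\log n}\to\infty,
\end{equation}
then for every $x\in\X$, $u\in B_2^{(k)}$ and $\epsilon>0$,
\[
\Pi\big\{\Vert Q_{\delta_n;Y|x}(u)-Q^\star_{Y|x}(u)\Vert<\epsilon
\,\big|\,(Y^n,X^n)\big\}\to1\quad\text{a.s.}
\]
\end{thm}

Condition \eqref{slow} holds whenever $\delta_n\to0$ sufficiently slowly, for
instance when $\delta_n^2\geq(a_n+\log n)/n$. It does not involve $x$, $u$,
$\epsilon$ or the data.

We need two auxiliary results. The first supplies the constants $a_n$, and is
the only place where the form of the prior matters.

\begin{lemma}\label{l1}
There are constants $0\leq a_n=o(n)$ such that, for all $n$ and all
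$(x_1,y_1),\dots,(x_n,y_n)$ in $\X\times\R^k$,
\[
\prod_{i=1}^nf^\star(y_i|x_i)\leq
e^{a_n}\int\prod_{i=1}^nf(y_i|x_i)\,\mathrm{d}\Pi(f).
\]
\end{lemma}

The second covers the distributions with a wrong quantile by finitely many
half-spaces. In it, $P^\star$ and $P$ are distributions on $\R^k$ with
positive densities.

\begin{lemma}\label{l2}
Given $P^\star$, $u\in B_2^{(k)}$ and $\epsilon>0$, there is a finite set
$\mathcal{W}$ of continuous functions $w:\R^k\to[1/2,3/2]$ such that
\begin{itemize}
\item[\rm(i)] $P^\star(1/w)<1$ for every $w\in\mathcal{W}$;
\item[\rm(ii)] if $\Vert Q_P(u)-Q_{P^\star}(u)\Vert\geq\epsilon$, then
$Pw\leq1$ for some $w\in\mathcal{W}$.
\end{itemize}
\end{lemma}

By Jensen's inequality, (i) implies $P^\star w>1$. So the lemma also shows
that $P\mapsto Q_P(u)$ is weakly continuous, which settles the measurability
of the events considered here.

A union bound, which is not needed for Theorem~\ref{t1}, makes the conclusion
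uniform in $x$. In particular, one null set serves for all $x$.

\begin{thm}\label{t2}
Under \eqref{slow}, for every $u\in B_2^{(k)}$ and $\epsilon>0$,
\[
\Pi\Big\{\sup_{x\in\X}\Vert Q_{\delta_n;Y|x}(u)-Q^\star_{Y|x}(u)\Vert<\epsilon
\,\Big|\,(Y^n,X^n)\Big\}\to1\quad\text{a.s.}
\]
\end{thm}

\begin{remark}
\citet{bg} also assume that the infimum of the true criterion outside each
ball around its minimizer exceeds its minimum. This always holds in their
model. By convexity the infimum is attained on the boundary of the ball, and
the minimizer is unique.
\end{remark}

\begin{remark}
As in the original theorem, the prior is not truncated, the quantiles are
smoothed, and the permitted speed of $\delta_n$ depends on $f^\star$. We make
no claim for a preassigned sequence such as $\delta_n=n^{-1/3}$.
\end{remark}

\section{Proofs}\label{s5}

\begin{proof}[Proof of Lemma \ref{l1}]
For $\tau>\sigma>0$ and $z,d\in\R^k$, the Cauchy--Schwarz inequality gives
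$\Vert z+d\Vert^2/\tau^2\leq
\Vert z\Vert^2/\sigma^2+\Vert d\Vert^2/(\tau^2-\sigma^2)$, that is,
\begin{equation}\label{bracket}
\phi_\sigma(z)\leq\Big(\frac\tau\sigma\Big)^k
\exp\Big\{\frac{\Vert d\Vert^2}{2(\tau^2-\sigma^2)}\Big\}\,\phi_\tau(z+d).
\end{equation}
Fix $t>0$. Let $\underline\sigma>0$ be the least value of $\sigma$ on the
support of $H^\star$, and put $r=\underline\sigma t$. By compactness, we can
split the support of $G^\star$ into non-empty Borel sets $C_1,\dots,C_N$ of
diameter less than $r$. Likewise we split the support of $H^\star$ into
$D_1,\dots,D_J$, on each of which the range of $\eta$ has diameter less than
$r$ and the range of $\log\sigma$ has diameter less than $t$. Let
$\Omega_t$ be the event that, for all $h\leq N$ and $j\leq J$,
\begin{align*}
W_h&>e^{-t}G^\star(C_h),
&&\Vert\xi_h-\xi\Vert_\infty\leq r\ \text{ for all }\xi\in C_h,\\
p_j&>e^{-t}H^\star(D_j),
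&&\Vert\eta_j-\eta\Vert\leq r\text{ and }e^t\leq\sigma_j/\sigma\leq e^{2t}
\ \text{ for all }(\eta,\sigma)\in D_j.
\end{align*}
In each line the lower bounds on the weights add up to $e^{-t}<1$. Since the
bounds on the diameters are strict, the values allowed for each atom include
a non-empty open set. Hence $\Pi(\Omega_t)>0$ by (P1), (P2) and independence.

On $\Omega_t$, for $\xi\in C_h$ and $(\eta,\sigma)\in D_j$, apply
\eqref{bracket} with $\tau=\sigma_j$ and $d=\xi(x)+\eta-\xi_h(x)-\eta_j$.
Here $\Vert d\Vert\leq2\underline\sigma t$ and
$\tau^2-\sigma^2\geq2t\underline\sigma^2$, so for all $x$ and $y$,
\[
\phi_\sigma(y-\xi(x)-\eta)\leq
e^{(2k+1)t}\phi_{\sigma_j}(y-\xi_h(x)-\eta_j).
\]
Integrating with respect to $G^\star\times H^\star$, we obtain on $\Omega_t$
\[
f^\star(y|x)\leq e^{(2k+1)t}\sum_{h\leq N}\sum_{j\leq J}
G^\star(C_h)H^\star(D_j)\,\phi_{\sigma_j}(y-\xi_h(x)-\eta_j)
\leq e^{(2k+3)t}f(y|x).
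\]
The inequality of the lemma therefore holds with
$a_n=\inf_{t>0}\{(2k+3)nt-\log\Pi(\Omega_t)\}\geq0$, and
$\limsup_n a_n/n\leq(2k+3)t$ for every $t>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
Let $S$ be the sphere of radius $\epsilon$ around
$\theta^\star=Q_{P^\star}(u)$, and put
\[
g_\theta(y)=\Phi_2(u,y-\theta)-\Phi_2(u,y-\theta^\star),
\qquad\text{so that}\quad Pg_\theta=R_P(\theta)-R_P(\theta^\star).
\]
As $\theta^\star$ is the only minimizer of $R_{P^\star}$, the number
$\Delta=\frac12\min_{\theta\in S}P^\star g_\theta$ is positive. Choose a
finite $(\Delta/2)$-net $S_0\subset S$, and let $\mathcal{W}$ consist of the
functions
\[
w_\theta=1+\kappa(g_\theta-\Delta),\qquad\theta\in S_0.
\]
Each $g_\theta$ is bounded and continuous, and
$P^\star g_\theta\geq2\Delta$. Hence
$P^\star(1/w_\theta)\leq1-\kappa\Delta+O(\kappa^2)$ as $\kappa\downarrow0$.
For a small enough $\kappa>0$, all the $w_\theta$ thus take values in
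$[1/2,3/2]$ and satisfy (i).

If $\Vert Q_P(u)-\theta^\star\Vert\geq\epsilon$, the segment from
$\theta^\star$ to $Q_P(u)$ meets $S$ at a point $\theta'$. The convex
function $\theta\mapsto Pg_\theta$ is at most $0$ at both ends of the
segment, and so at $\theta'$. It is also $2$-Lipschitz. Thus
$Pg_\theta\leq\Delta$, that is $Pw_\theta\leq1$, for a point $\theta\in S_0$
within $\Delta/2$ of $\theta'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Write $\Pi_n$ for the posterior. By Bayes's formula and Lemma~\ref{l1}, every
measurable set $A$ of conditional densities satisfies
\[
\Pi_n(A)\leq e^{a_n}\int_A\prod_{i=1}^n
\frac{f(Y_i|X_i)}{f^\star(Y_i|X_i)}\,\mathrm{d}\Pi(f).
\]
Since $\Pi_n(A)\leq\Pi_n(A)^{1/2}$, the Cauchy--Schwarz inequality and
Fubini's theorem give, for every positive statistic $L$,
\begin{equation}\label{key}
\{\E^\star\Pi_n(A)\}^2\leq\E^\star(L^{-1})\,\E^\star\{L\,\Pi_n(A)\}
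\leq e^{a_n}\,\E^\star(L^{-1})\int_A\E_f(L)\,\mathrm{d}\Pi(f).
\end{equation}

Fix $x,u,\epsilon$, and apply Lemma~\ref{l2} to $P^\star_{Y|x}$. By (ii), it
suffices to show that $\Pi_n(A_n)\to0$ a.s.\ for each $w\in\mathcal{W}$,
where $A_n=\{f:P_{\delta_n;Y|x}w\leq1\}$. Let
$I=[x-\delta_n,x+\delta_n]\cap\X$, and take
$L=\prod_{i\leq n:\,X_i\in I}w(Y_i)$. By independence,
\begin{equation}\label{moments}
\E_f(L^{\pm1})=\Big\{1+\int_I\big(P_{Y|s}(w^{\pm1})-1\big)q(s)\,
\mathrm{d}s\Big\}^n.
\end{equation}
In view of \eqref{smooth}, this gives $\E_f(L)\leq1$ for $f\in A_n$.

Next, $P^\star_{Y|s}(1/w)$ is the mean of $1/w(\xi(s)+\eta+\sigma Z)$, where
$(\xi,(\eta,\sigma),Z)\sim G^\star\times H^\star\times\mathrm{N}_k(0,I_k)$.
It is continuous in $s$ by dominated convergence. By (i), it is therefore at
most $1-c$ on a neighborhood of $x$, for some $c>0$. For large $n$ this
neighborhood contains $I$, and \eqref{moments} gives
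$\E^\star(L^{-1})\leq e^{-cq_0n\delta_n}$. Now \eqref{key} and \eqref{slow}
yield
\[
\E^\star\Pi_n(A_n)\leq e^{(a_n-cq_0n\delta_n)/2}\leq n^{-2}
\]
for all large $n$. So $\sum_n\Pi_n(A_n)$ has a finite mean, and its terms
tend to $0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Fix $x_0\in\X$, put $\theta^\star=Q^\star_{Y|x_0}(u)$, and apply
Lemma~\ref{l2} to $P^\star_{Y|x_0}$. As above, there are $c,\rho>0$ such that
$P^\star_{Y|s}(1/w)\leq1-c$ whenever $w\in\mathcal{W}$ and $|s-x_0|<2\rho$.
Let $U=\{x\in\X:|x-x_0|<\rho\}$. For $x\in U$, Jensen's inequality gives
$P^\star_{Y|x}w>1$ for all $w\in\mathcal{W}$, so
$\Vert Q^\star_{Y|x}(u)-\theta^\star\Vert<\epsilon$ by (ii). Finitely many
sets $U$ cover $\X$, and $\epsilon$ is arbitrary. By (ii) again, it is thus
enough to cover, for each $w\in\mathcal{W}$, the set
\[
\{f:P_{\delta_n;Y|x}w\leq1\text{ for some }x\in U\}
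\]
by a set whose posterior probability tends to $0$ almost surely.

Let $n\geq2$ be so large that $\delta_n<\min(\rho,1)$, and cut $\X$ into $n$
intervals of $P_X$-probability $1/n$. For $x\in U$ with window $I$, let $I'$
be the union of those intervals that lie in $I$. Then
$P_X(I\setminus I')\leq2/n$, and at most $n^2$ sets $I'$ occur as $x$ varies.
Since $w>0$, the inequality $P_{\delta_n;Y|x}w\leq1$ places $f$ in
\[
A(I')=\Big\{f:\int_{I'}(P_{Y|s}w-1)q(s)\,\mathrm{d}s\leq\frac2n\Big\}.
\]
Define $L$ with $I'$ in place of $I$. By \eqref{moments}, $\E_f(L)\leq e^2$
on $A(I')$ and $\E^\star(L^{-1})\leq e^{2c-cq_0n\delta_n}$. By \eqref{key},
the expected posterior probability of the union of the sets $A(I')$ is at
most $n^2e^{1+c+(a_n-cq_0n\delta_n)/2}$. This is summable under \eqref{slow},
and we conclude as before.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barrientos et~al.(2012)]{bjq}
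Barrientos, A.~F., Jara, A., and Quintana, F.~A. (2012).
``On the support of MacEachern's dependent Dirichlet processes and
extensions.'' \emph{Bayesian Analysis}, 7(2): 277--310.

\bibitem[Barron(1988)]{barron}
Barron, A.~R. (1988).
``The exponential convergence of posterior probabilities with implications
for Bayes estimators of density functions.'' Technical Report 7, Department
of Statistics, University of Illinois.

\bibitem[Bass(1995)]{bass}
Bass, R.~F. (1995). \emph{Probabilistic Techniques in Analysis}. Springer.

\bibitem[Bhattacharya and Ghosal(2020)]{bg}
Bhattacharya, I. and Ghosal, S. (2020).
``Bayesian multivariate quantile regression using Dependent Dirichlet Process
prior.'' arXiv:2007.00797. Journal version: \emph{Journal of Multivariate
Analysis}, 185 (2021): 104763.

\bibitem[Bickel and Millar(1992)]{bm}
Bickel, P.~J. and Millar, P.~W. (1992).
``Uniform convergence of probability measures on classes of functions.''
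\emph{Statistica Sinica}, 2: 1--15.

\bibitem[Chakraborty(2003)]{chakraborty}
Chakraborty, B. (2003). ``On multivariate quantile regression.''
\emph{Journal of Statistical Planning and Inference}, 110: 109--132.

\bibitem[Chaudhuri(1996)]{chaudhuri}
Chaudhuri, P. (1996).
``On a geometric notion of quantiles for multivariate data.''
\emph{Journal of the American Statistical Association}, 91(434): 862--872.

\bibitem[Genovese and Wasserman(2000)]{gw}
Genovese, C.~R. and Wasserman, L. (2000).
``Rates of convergence for the Gaussian mixture sieve.''
\emph{The Annals of Statistics}, 28(4): 1105--1127.

\bibitem[Ghosal et~al.(1999)]{ggr}
Ghosal, S., Ghosh, J.~K., and Ramamoorthi, R.~V. (1999).
``Posterior consistency of Dirichlet mixtures in density estimation.''
\emph{The Annals of Statistics}, 27(1): 143--158.

\bibitem[Ghosal et~al.(2000)]{ggv}
Ghosal, S., Ghosh, J.~K., and van der Vaart, A.~W. (2000).
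``Convergence rates of posterior distributions.''
\emph{The Annals of Statistics}, 28(2): 500--531.

\bibitem[Hjort and Pollard(1993)]{hp}
Hjort, N.~L. and Pollard, D. (1993).
``Asymptotics for minimisers of convex processes.'' Preprint,
arXiv:1107.3806.

\bibitem[Iturriaga et~al.(2022)]{isj}
Iturriaga, A., Sing Long, C.~A., and Jara, A. (2022).
``On dependent Dirichlet processes for general Polish spaces.''
arXiv:2205.05635.

\bibitem[Kleijn(2017)]{kleijn}
Kleijn, B.~J.~K. (2017).
``On the frequentist validity of Bayesian limits.'' arXiv:1611.08444.

\bibitem[Koenker and Bassett(1978)]{kb}
Koenker, R. and Bassett, G. (1978). ``Regression quantiles.''
\emph{Econometrica}, 46(1): 33--50.

\bibitem[MacEachern(1999)]{maceachern}
MacEachern, S.~N. (1999). ``Dependent nonparametric processes.''
In \emph{ASA Proceedings of the Section on Bayesian Statistical Science},
50--55.

\bibitem[Montuelle et~al.(2013)]{mlc}
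Montuelle, L., Le Pennec, E., and Cohen, S. (2013).
``Gaussian mixture regression model with logistic weights, a penalized
maximum likelihood approach.'' arXiv:1304.2696.

\bibitem[Pati et~al.(2013)]{pdt}
Pati, D., Dunson, D.~B., and Tokdar, S.~T. (2013).
``Posterior consistency in conditional distribution estimation.''
\emph{Journal of Multivariate Analysis}, 116: 456--472.

\bibitem[Schwartz(1965)]{schwartz}
Schwartz, L. (1965). ``On Bayes procedures.''
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete},
4: 10--26.

\bibitem[Walker(2004)]{walker}
Walker, S. (2004). ``New approaches to Bayesian consistency.''
\emph{The Annals of Statistics}, 32(5): 2028--2043.

\bibitem[Waudby-Smith and Ramdas(2024)]{wr}
Waudby-Smith, I. and Ramdas, A. (2024).
``Estimating means of bounded random variables by betting.''
\emph{Journal of the Royal Statistical Society, Series B}, 86(1): 1--27.

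\end{thebibliography}
\end{document}
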